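\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\bR{{\mathbf{R}}}
\def\cB{{\cal B}}
\def\cO{{\cal O}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\cX{{\cal X}}
\def\mT{{\mathfrak{T}}}
\def\half{\tfrac{1}{2}}
\def\four{\tfrac{1}{4}}
\def\ov#1{\overline{#1}}
\def\ul#1{\underline{#1}}
\def\wh#1{\widehat{#1}}
\def\qed{\ \hfill$\square$\par\smallskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Short proofs for the first order design\\ of linear and polyhedral estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bekri, Juditsky and Nemirovski \cite{BJN} showed that the semidefinite programs behind near-minimax linear and polyhedral estimates on ellitopes can be freed of their matrix variables and then solved by a level method. We give simpler proofs of both parts of this result. (a) The contrast matrix of the linear estimate is a Lagrange multiplier, and completing two squares eliminates it. The argument needs no nondegeneracy assumption and removes the factor 2 lost in the original reduction. A single trace inequality then eliminates the other matrix variable and also justifies the oracle. (b) The efficiency estimate of the Composite Truncated Level method follows, with an explicit constant, from one potential that gains a fixed amount at every iteration.
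\end{abstract}

\section{Introduction}
We consider the problem of estimating $w=Bx$, $B\in\bR^{\nu\times n}$, from the observation
\begin{equation}\label{obs}
\omega=Ax+\sigma\xi\in\bR^m,
\end{equation}
where the matrix $A$ is known, $\xi$ is random noise, and the signal $x$ lies in a known set $\cX\subset\bR^n$. A {\em linear estimate} with contrast matrix $H$ returns $H^T\omega$. A {\em polyhedral estimate} returns $B\wh x$, where $\wh x$ minimizes $\|H^T(\omega-Ax)\|_\infty$ over $\cX$. For Gaussian noise and ellitopic geometry, each family contains a nearly minimax estimate, whose contrast is found from a semidefinite program with matrix variables \cite{JN18,JN20,PUP}.

The main result of Bekri, Juditsky and Nemirovski \cite{BJN} is that these programs can be solved in the space of their vector variables alone. It is spread over several statements, which fall into two groups.\footnote{Statement and equation numbers of \cite{BJN} refer to the arXiv version of December 2023.}
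\begin{itemize}
\item[(a)] {\em Elimination.} Up to a factor 2, the design of a linear estimate reduces to that of a polyhedral one \cite[Lemma 2.1]{BJN}. The latter reduces to minimizing an explicit convex function with no matrix arguments \cite[Sections 3 and C]{BJN}.
\item[(b)] {\em Solution.} This function admits an oracle returning simple lower models \cite[Section 3.1]{BJN}. Given such an oracle, the Composite Truncated Level method (CTL) certifies accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations \cite[Proposition A.1]{BJN}.
\end{itemize}
We prove all of these statements from scratch.

The hardest step is the passage from polyhedral to linear design. In \cite{BJN} it takes a perturbation to positive definite data, matrix square roots, a polar decomposition, a factorization through a contraction, and Schur complements. The outcome is two matrix inequalities, and adding them costs the factor 2. We observe instead that the quadratic form in the linear design problem is the Lagrangian of the form in the polyhedral one. It then suffices to solve one linear system and complete two squares, and nothing is lost.

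Two other lines of work lead close to this step. The nearest is optimal recovery under deterministic noise, where regularized least squares was shown to be optimal by Melkman and Micchelli \cite{MM} and was tuned by semidefinite programming by Foucart and Liao \cite{FL1,FL2}. Lemma 3 of \cite{FL2}, applied to the graph of $A$ and combined with Schur complements, would give our Lemma \ref{lem:H}, with the same contrast, when the matrices $\Lambda$ and $\Xi+A^T\Theta A$ defined below are invertible. Our argument dispenses with the norm inequality proved in that lemma, with the Schur complements, and with a passage to the limit for singular data. Second, the version of Lemma \ref{lem:H} with strict inequalities is an instance of the projection lemma of control theory \cite{GA}; see \cite{Mei} for the non-strict theory. We use none of these results. The view of an optimal recovery method as a Lagrange multiplier is also classical (see, e.g., \cite{MT}). Our contribution to (a) is thus the short proof and the lossless form of the reduction, and not the formula for the contrast.

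CTL descends from the level methods of \cite{Kiwiel,NERML}. Such methods are usually analysed by bounding the length of each phase and summing over phases. We keep the two elementary inequalities behind that analysis and replace the two-level count by a single induction, in the manner of amortized analysis \cite{Tarjan}. The gain here is in bookkeeping, and is smaller than in (a).

Section \ref{sec:est} states the two design problems and their equivalence. Section \ref{sec:fo} removes the remaining matrix variable and builds the oracle. CTL is described and analysed in Section \ref{sec:ctl} of the appendix, and Section \ref{sec:proofs} contains the two proofs deferred from the main text.

\section{Linear and polyhedral design}\label{sec:est}
\subsection{The setting}
The noise in (\ref{obs}) satisfies $\mathbf{E}\{e^{h^T\xi}\}\le e^{\|h\|_2^2/2}$ for all $h\in\bR^m$. The error is measured in a norm whose dual unit ball is $\cB_*$, and both $\cX$ and $\cB_*$ are {\em basic ellitopes}:
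\begin{align*}
\cX&=\{x\in\bR^n:\exists t\in\cT:\ x^TT_kx\le t_k,\ k\le K\},\\
\cB_*&=\{u\in\bR^\nu:\exists s\in\cS:\ u^TS_lu\le s_l,\ l\le L\}.
\end{align*}
The matrices $T_k,S_l$ are positive semidefinite, with $\sum_kT_k\succ0$ and $\sum_lS_l\succ0$. The sets $\cT\subset\bR^K_+$ and $\cS\subset\bR^L_+$ are convex, compact and monotone, with nonempty interiors. Their support functions $\phi_\cT,\phi_\cS$ are Lipschitz continuous, and are nonnegative on nonnegative vectors. For $\lambda\in\bR^L_+$ and $\mu\in\bR^K_+$ we write
\[
\Lambda=\sum_l\lambda_lS_l\succeq0,\qquad \Xi=\sum_k\mu_kT_k\succeq0 .
\]
Further, $M^\dagger$ is the pseudoinverse of $M$, $\alpha^+=\max[\alpha,0]$, and $[M]_+$ is obtained from a symmetric $M$ by replacing each eigenvalue $\alpha$ with $\alpha^+$.

\subsection{The design problems}
Fix $\gamma>0$. Both problems involve a symmetric $m\times m$ matrix $\Theta$ and the objective
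\[
F(\lambda,\mu,\Theta)=\phi_\cS(\lambda)+\phi_\cT(\mu)+\gamma\Tr(\Theta).
\]
The linear design problem is
\begin{equation}\label{lin}
\Opt_{\rm lin}=\min_{\lambda\ge0,\,\mu\ge0,\,H,\,\Theta}\left\{F:
\left[\begin{array}{c|c|c}
\Lambda&\half(B-H^TA)&\half H^T\\\hline
\half(B-H^TA)^T&\Xi&0\\\hline
\half H&0&\Theta
\end{array}\right]\succeq0\right\},
\end{equation}
where $H\in\bR^{m\times\nu}$. The polyhedral design problem is
\begin{equation}\label{pol}
\Opt_{\rm poly}=\min_{\lambda\ge0,\,\mu\ge0,\,\Theta\succeq0}\left\{F:
\left[\begin{array}{c|c}
\Lambda&\half B\\\hline
\half B^T&\Xi+A^T\Theta A
\end{array}\right]\succeq0\right\}.
\end{equation}
These are problems (8) and (14) of \cite{BJN}, except that we leave $\gamma$ free and that the objective of (14) is $2F$.

Their statistical meaning, which plays no role in our proofs, is as follows (see \cite[Proposition 4.14 and Section 5.1.5]{PUP} and \cite[Section 2.2]{BJN}). If $\gamma=\sigma^2$, a feasible solution to (\ref{lin}) gives a linear estimate whose expected error on $\cX$ is at most $F$. If $\gamma=2\sigma^2\ln(2m/\epsilon)$, a feasible solution to (\ref{pol}) gives a polyhedral estimate whose error exceeds $2F$ with probability at most $\epsilon$. The columns of its contrast are orthonormal eigenvectors of $\Theta$ divided by $\sqrt\gamma$.

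\subsection{From one design to the other, without loss}
The quadratic form of the matrix in (\ref{lin}) is
\begin{equation}\label{Q}
Q_H(u,x,y)=u^T\Lambda u+u^TBx+x^T\Xi x+y^T\Theta y+(Hu)^T(y-Ax),
\end{equation}
and, whatever $H$ is, that of the matrix in (\ref{pol}) is
\begin{equation}\label{P}
P(u,x)=Q_H(u,x,Ax).
\end{equation}
Since (\ref{lin}) also forces $\Theta\succeq0$, deleting $H$ from a feasible solution to (\ref{lin}) leaves a feasible solution to (\ref{pol}).

In (\ref{Q}), the vector $Hu$ is a Lagrange multiplier for the constraint $y=Ax$. With the right multiplier, dropping this constraint does not lower the minimum over $(x,y)$. This leads to the converse.

\begin{lemma}\label{lem:H}
If $(\lambda,\mu,\Theta)$ is feasible for (\ref{pol}) and
\begin{equation}\label{H}
H=\Theta A\,(\Xi+A^T\Theta A)^\dagger B^T,
\end{equation}
then $(\lambda,\mu,H,\Theta)$ is feasible for (\ref{lin}). Consequently, $\Opt_{\rm lin}=\Opt_{\rm poly}$.
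\end{lemma}

\paragraph{Remarks.}
\begin{itemize}
\item Lemma 2.1 of \cite{BJN} asserts that $(2\lambda,\mu,H,\Theta)$ is feasible for some $H$, at a cost not exceeding the polyhedral bound $2F(\lambda,\mu,\Theta)$. This follows from Lemma \ref{lem:H}: doubling $\lambda$ adds $\Lambda\succeq0$ to a diagonal block and at most doubles $F$.
\item The estimate given by (\ref{H}) is a generalized ridge estimate. Namely, $H^T\omega=B\wh x$, where $\wh x$ minimizes $(\omega-Ax)^T\Theta(\omega-Ax)+x^T\Xi x$ over $\bR^n$.
\end{itemize}

\section{Designing the estimates without matrix variables}\label{sec:fo}
It remains to eliminate $\Theta$ from (\ref{pol}). Compressing $\Theta$ to $\Img A$ preserves feasibility and does not increase the trace, so we may assume that $\Img A=\bR^m$. The matrix inequality in (\ref{pol}) says that
\begin{equation}\label{test}
(Ax)^T\Theta(Ax)\ \ge\ q_{\lambda,\mu}(u,x):=-u^T\Lambda u-u^TBx-x^T\Xi x\qquad\forall (u,x).
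\end{equation}
Call a pair $(\lambda>0,\mu\ge0)$ {\em regular} if $q_{\lambda,\mu}$ is negative definite on the subspace $\{(u,x):Ax=0\}$. Since $q_{\lambda,\mu}$ is affine in $(\lambda,\mu)$, regular pairs form a convex set. For such a pair, $q_{\lambda,\mu}$ has a unique maximizer on each plane $\{(u,x):Ax=y\}$, and this maximizer is linear in $y$. Hence
\begin{equation}\label{T}
y^T\mT(\lambda,\mu)y=\max_{u,x}\{q_{\lambda,\mu}(u,x):Ax=y\}
\end{equation}
defines a symmetric $m\times m$ matrix $\mT(\lambda,\mu)$.

This matrix is explicit. The maximum in $u$ is attained at $u=-\half\Lambda^{-1}Bx$ and equals $x^TCx$, where $C=\four B^T\Lambda^{-1}B-\Xi$. If $A$ is square and nonsingular, which is the main case of \cite{BJN}, then every pair $(\lambda>0,\mu\ge0)$ is regular and
\[
\mT(\lambda,\mu)=A^{-T}\left[\four B^T\Lambda^{-1}B-\Xi\right]A^{-1}.
\]
Otherwise, let the columns of $J$ be a basis of $\Ker A$. Regularity means $J^TCJ\prec0$. The matrix $E=[I-J(J^TCJ)^{-1}J^TC]A^\dagger$ satisfies $AE=I$ and $J^TCE=0$, so the maximizer is $x=Ey$ and $\mT(\lambda,\mu)=E^TCE$.

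\begin{proposition}\label{prop:elim}
Let $(\ov\lambda,\ov\mu)$ be regular, and let $v_1,\dots,v_m$ be an orthonormal eigenbasis of $\mT(\ov\lambda,\ov\mu)$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_m$. Let $(u_i,x_i)$ be the maximizer in (\ref{T}) for this pair and $y=v_i$, and define the affine functions $D_i(\lambda,\mu)=q_{\lambda,\mu}(u_i,x_i)$.
\begin{itemize}
\item[(i)] Among all $\Theta$ such that $(\ov\lambda,\ov\mu,\Theta)$ is feasible for (\ref{pol}), the smallest trace is attained at $\Theta=[\mT(\ov\lambda,\ov\mu)]_+$.
\item[(ii)] For every regular $(\lambda,\mu)$ one has $\Tr[\mT(\lambda,\mu)]_+\ge\sum_iD_i^+(\lambda,\mu)$, with equality at $(\ov\lambda,\ov\mu)$. In particular, $\Tr[\mT(\cdot)]_+$ is convex.
\item[(iii)] One has
\begin{equation}\label{red}
\Opt_{\rm lin}=\Opt_{\rm poly}=\inf_{(\lambda,\mu)\ \rm regular}\big\{\phi_\cS(\lambda)+\phi_\cT(\mu)+\gamma\Tr[\mT(\lambda,\mu)]_+\big\}.
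\end{equation}
\end{itemize}
\end{proposition}
Problem (\ref{red}) has $K+L$ variables. By (i) and (\ref{H}), each of its feasible points gives feasible solutions to both (\ref{pol}) and (\ref{lin}) with the same objective value. For nonsingular $A$ it is problem (16) of \cite{BJN}, and for general $A$ it is the reduction of \cite[Section C]{BJN}.\footnote{In the notation of that section, the Schur complement $W$ should read $X-YZ^{-1}Y^T$.} This completes part (a).

\subsection{Setting up the oracle}
As in \cite[Section 3.1]{BJN}, let $A$ be nonsingular, choose $\delta>0$ and $R>L\delta$, and restrict (\ref{red}) to
\[
X=\Big\{z=[\lambda;\mu]:\ \lambda_l\ge\delta\ \forall l,\ \mu\ge0,\ \sum_l\lambda_l+\sum_k\mu_k\le R\Big\}.
\]
The objective is $\psi+f$, where $\psi(z)=\phi_\cS(\lambda)+\phi_\cT(\mu)$ and $f(z)=\gamma\Tr[\mT(z)]_+$. At a query point $\ov z=[\ov\lambda;\ov\mu]$, the oracle $\cO_\varrho$ of \cite{BJN}, $1\le\varrho\le m$, returns the convex function
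\[
f_{\ov z}(z)=\gamma\sum_{i<\varrho}D_i^+(z)+\gamma\Big[\sum_{i\ge\varrho:\ \alpha_i\ge0}D_i(z)\Big]^+ .
\]
By (ii), $f_{\ov z}\le\gamma\sum_iD_i^+\le f$ on $X$. Since $D_i(\ov z)=\alpha_i$, we also have $f_{\ov z}(\ov z)=f(\ov z)$.

The vectors $x_i=A^{-1}v_i$ and $u_i=-\half\ov\Lambda^{-1}Bx_i$ are bounded uniformly in $\ov z\in X$, because $\ov\Lambda:=\sum_l\ov\lambda_lS_l\succeq\delta\sum_lS_l\succ0$. So the functions $f_{\ov z}$, and with them their supremum $f$, have a common Lipschitz constant. Thus $\psi+f_{\ov z}$ is a piece in the sense of Section \ref{sec:ctl}, and Proposition \ref{prop:ctl} applies.

\appendix
\section{The Composite Truncated Level algorithm}\label{sec:ctl}
\subsection{Situation}
The problem is $\Opt=\min_{x\in X}\phi(x)$, where $X$ is a nonempty convex compact set in a Euclidean space and $\phi=\psi+f$ is convex and Lipschitz continuous. Following \cite{BJN}, we make two assumptions.

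\smallskip\noindent
{\bf Proximal setup.} We are given a norm $\|\cdot\|$ and a continuously differentiable function $d:X\to\bR$ that is strongly convex with modulus 1 in this norm. We put
\[
V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad \Omega=\big[2\max_{x,y\in X}V_x(y)\big]^{1/2},
\]
so that $\|y-x\|^2\le2V_x(y)\le\Omega^2$ for all $x,y\in X$.

\smallskip\noindent
{\bf Oracle.} At a point $x\in X$ the oracle returns a {\em piece} $\phi_x=\psi+f_x$. This is a convex function on $X$, Lipschitz continuous in $\|\cdot\|$ with a constant $L_\phi$ independent of $x$, such that $\phi_x\le\phi$ and $\phi_x(x)=\phi(x)$.

\smallskip
A third assumption in \cite{BJN}, that the auxiliary problems below are easy to solve, affects only the cost of an iteration.

\subsection{The algorithm}
We restate the method of \cite{BJN}. Its parameters are a bundle size $\tau\ge1$ and numbers $\rho,\ov\theta,\ul\theta\in(0,1)$; our $\rho$ is $\lambda_\ell$ there. The method keeps a {\em bundle} of at most $\tau$ pieces, whose maximum is denoted by $\wh\phi$, the best objective value $\ov\phi$ seen so far, and a lower bound $\ul\phi$. It starts from any $x_0\in X$, with the bundle $\{\phi_{x_0}\}$, $\ov\phi=\phi(x_0)$ and $\ul\phi=\min_X\phi_{x_0}$.

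Iterations are grouped into {\em phases}. A phase fixes, for its whole duration, the {\em gap} $\Delta=\ov\phi-\ul\phi$, the {\em level} $\ell=\ov\phi-\rho\Delta$, and an arbitrary {\em prox-center} $c\in X$. If $\Delta=0$, the method stops. Otherwise the first query point of the phase is $c$. An iteration with query point $x$ uses the set
\[
X_x=\{y\in X:\langle\nabla V_c(x),y-x\rangle\ge0\}
\]
and has three steps.
\begin{itemize}
\item[{\bf 1.}] Call the oracle at $x$ and replace $\ov\phi$ with $\min[\ov\phi,\phi(x)]$. Add $\phi_x$ to the bundle, discarding an older piece if needed. If $\phi(x)\le\ell+\ov\theta\rho\Delta$, end the phase.
\item[{\bf 2.}] Replace $\ul\phi$ with $\max\big[\ul\phi,\min[\ell,\min_{X_x}\wh\phi]\big]$. If now $\ul\phi\ge\ell-\ul\theta(1-\rho)\Delta$, end the phase.
\item[{\bf 3.}] Continue the phase at $x_+=\argmin\{V_c(y):y\in X_x,\ \wh\phi(y)\le\ell\}$.
\end{itemize}

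\noindent{\bf Note.} Step 3 is reached only if $\ul\phi<\ell$. Then $\min_{X_x}\wh\phi<\ell$, so $x_+$ exists.

The relation $\ul\phi\le\Opt$ holds initially and is preserved by step 2. This is clear in a phase with $\ell\le\Opt$. In any other phase, let $x_*$ minimize $\phi$ on $X$. At first $x_*\in X_c=X$. If $x_*\in X_x$, then $x_*$ is feasible in step 3, and the optimality condition for $x_+$ says that $x_*\in X_{x_+}$. So $\min_{X_x}\wh\phi\le\phi(x_*)=\Opt$ throughout the phase. Consequently, $\ov\phi-\ul\phi$ always bounds the error of the best point found.

\subsection{Convergence analysis}
Put
\[
a=\ov\theta\rho,\qquad b=\min\big[(1-\ov\theta)\rho,\ (1-\ul\theta)(1-\rho)\big],
\]
so that $a,b\in(0,1)$. To an iteration with query point $x$, prox-center $c$ and gap $\Delta$ we assign the potential
\begin{equation}\label{pot}
\Psi=\frac{\Omega^2+2bV_c(x)}{\Delta^2}\ \le\ (1+b)\frac{\Omega^2}{\Delta^2}.
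\end{equation}
\begin{quote}
(!) {\sl At the $t$-th iteration of the whole run, $\Psi\ge t\,a^2b/L_\phi^2$.}
\end{quote}
To see this, note that gaps never increase, and that the first one is $\phi_{x_0}(x_0)-\min_X\phi_{x_0}\le L_\phi\Omega$. Hence $\Omega^2/\Delta^2\ge1/L_\phi^2$ at all times, which settles $t=1$. It remains to check that $\Psi$ gains at least $a^2b/L_\phi^2$ from each iteration to the next.

If the phase continues, then $\phi_x(x)>\ell+a\Delta$ and $\phi_x(x_+)\le\wh\phi(x_+)\le\ell$, so $\|x_+-x\|\ge a\Delta/L_\phi$. Since $x_+\in X_x$,
\[
V_c(x_+)-V_c(x)=\langle\nabla V_c(x),x_+-x\rangle+V_x(x_+)\ge\frac{a^2\Delta^2}{2L_\phi^2},
\]
which gives the required gain.

If the phase ends, then one of $\ov\phi,\ul\phi$ has improved by at least $b\Delta$ since the phase began. The next gap is therefore $\Delta_+\le(1-b)\Delta$. Unless the method stops, $(1-b)^{-2}\ge1+2b$ and (\ref{pot}) show that the next potential is
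\[
\frac{\Omega^2}{\Delta_+^2}\ \ge\ (1+2b)\frac{\Omega^2}{\Delta^2}\ \ge\ \Psi+b\,\frac{\Omega^2}{\Delta^2}\ \ge\ \Psi+\frac{a^2b}{L_\phi^2}.
\]
This proves (!). Together with (\ref{pot}), it gives $t\le\frac{1+b}{a^2b}(L_\phi\Omega/\Delta)^2$ at the $t$-th iteration. We have obtained \cite[Proposition A.1]{BJN} with an explicit constant.

\begin{proposition}\label{prop:ctl}
For every $\varepsilon>0$, CTL reaches $\ov\phi-\ul\phi\le\varepsilon$, and thus holds a certified $\varepsilon$-optimal solution, after at most
\[
\frac{1+b}{a^2b}\left(\frac{L_\phi\Omega}{\varepsilon}\right)^2
\]
iterations. The leading factor depends only on $\rho,\ov\theta,\ul\theta$, and equals $80$ when all three are $1/2$.
\end{proposition}

\section{Proofs for Sections \ref{sec:est} and \ref{sec:fo}}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:H}}
Let $M=\Xi+A^T\Theta A$. If $Mx=0$, then $P(u,tx)=u^T\Lambda u+t\,u^TBx$ is nonnegative for all $u$ and all real $t$, so $Bx=0$. Hence $\Img B^T\subset\Img M$.

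Fix $u$ and put $z=\half M^\dagger B^Tu$. Then $B^Tu=2Mz$ and $Hu=2\Theta Az$, whence $B^Tu-A^THu=2\Xi z$. So (\ref{Q}) becomes
\[
Q_H(u,x,y)=u^T\Lambda u+\big[x^T\Xi x+2z^T\Xi x\big]+\big[y^T\Theta y+2(Az)^T\Theta y\big].
\]
Since $\Xi,\Theta\succeq0$, the first bracket is smallest at $x=-z$ and the second at $y=-Az$. By (\ref{P}),
\[
Q_H(u,x,y)\ \ge\ Q_H(u,-z,-Az)=P(u,-z)\ \ge\ 0 .
\]
Thus the matrix in (\ref{lin}) is positive semidefinite.\qed

\subsection{Proof of Proposition \ref{prop:elim}}
For any regular $(\lambda,\mu)$, the matrix $\Theta=[\mT(\lambda,\mu)]_+$ is feasible. Indeed, $\Theta\succeq0$, and $\Theta\succeq\mT(\lambda,\mu)$ together with (\ref{T}) gives (\ref{test}).

Next, let $(\lambda,\mu,\Theta)$ be any feasible solution to (\ref{pol}). Using $\Theta\succeq0$ and (\ref{test}) at the points $(u_i,x_i)$, where $Ax_i=v_i$, we get
\begin{equation}\label{trace}
\Tr(\Theta)=\sum_iv_i^T\Theta v_i\ \ge\ \sum_iD_i^+(\lambda,\mu).
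\end{equation}
At $(\ov\lambda,\ov\mu)$ we have $D_i=\alpha_i$ by (\ref{T}), so the right-hand side equals $\Tr[\mT(\ov\lambda,\ov\mu)]_+$. This proves (i). Taking $\Theta=[\mT(\lambda,\mu)]_+$ in (\ref{trace}) proves the inequality in (ii). Convexity follows, because $\Tr[\mT(\cdot)]_+$ is the pointwise maximum of these convex minorants.

In (iii), the first equality is Lemma \ref{lem:H}, and the infimum is at least $\Opt_{\rm poly}$ by (i). Conversely, let $(\lambda,\mu,\Theta)$ be feasible for (\ref{pol}), so that $q_{\lambda,\mu}\le0$ on $\{Ax=0\}$ by (\ref{test}). Adding $s>0$ to every entry of $\lambda$ and $\mu$ subtracts a positive definite form from $q_{\lambda,\mu}$. This keeps the triple feasible and makes the pair regular. By (i), the infimum is at most the value of $F$ at the new triple, and this value tends to $F(\lambda,\mu,\Theta)$ as $s\to0$.\qed

\end{document}
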